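# A Short Proof of Optimality and Exactness of the Maximum Likelihood Diffusion Sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

Popov et al. (2022) found the reverse diffusion solver that maximizes the likelihood of discrete forward paths, and showed that it is exact for constant and isotropic Gaussian data. We give a short, self-contained proof of both statements. It applies one classical identity for estimation in Gaussian noise to the data and to the previous state of the diffusion. The Fisher information cancels between the two results, which leaves the optimal noise level. The proof uses no Gaussian bridge, no second derivatives of densities and no matrix optimization. Optimality is obtained for an arbitrary data distribution.

## 1 Introduction

A Diffusion Probabilistic Model (DPM) generates data by undoing a noising process in finitely many steps (Ho et al., 2020; Song et al., 2021). A typical step combines the current state, its score and fresh Gaussian noise. When the steps are long, the weights of these three terms matter. Theorem 1 of Popov et al. (2022) gives the weights that are best in terms of path likelihood, together with two families of data for which they produce no discretization error.

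The original proof passes through the Gaussian bridge, that is, the law of the previous state given both the current state and the clean data. So does the proof of the closely related theorem of Bao et al. (2022). This is natural, because the optimal noise level is the bridge variance plus a correction. However, the clean data must then be integrated out again. Later work (Zhang et al., 2023; Ou et al., 2025) describes the backward covariance through the Hessian of the log-density instead.

We show that neither device is needed. The current state is a Gaussian observation of the previous state, and it is also a Gaussian observation of the data. Since the observation is the same, the two estimation errors are affine functions of a single number. Eliminating this number shows that the proposed step has the mean and the average variance of the true backward transition. Each part of the theorem then takes a few lines.

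Section 2 fixes the setting and reviews earlier proofs. Section 3 states the theorem and explains the argument, and Section 4 concludes. The complete proof is in Appendix B.

## 2 Diffusion model and its solvers

### 2.1 Forward diffusion

Let $X_0$ be any random vector in $\mathbb R^n$, let $W$ be an independent Wiener process, and let $\beta$ be non-negative and integrable on $[0,1]$. The Variance Preserving (VP) diffusion solves the Stochastic Differential Equation (SDE)

$$dX_t=-\tfrac12\beta_tX_t\,dt+\sqrt{\beta_t}\,dW_t. \tag{1}$$

Write $\gamma_{r,t}=\exp\left(-\frac12\int_r^t\beta_u\,du\right)$. As recalled in Appendix A, for $r<t$ we have

$$X_t=\gamma_{r,t}X_r+G_{r,t},\qquad G_{r,t}\sim\mathcal N\big(0,(1-\gamma_{r,t}^2)\mathrm I\big)\ \text{ independent of }(X_u)_{u\le r}. \tag{2}$$

Let $p_t$ be the density of $X_t$. As in Popov et al. (2022), an optimally trained network is one that equals the true score: $s_{\theta^*}(x,t)=\nabla\log p_t(x)$.

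### 2.2 Reverse solvers

Fix $N\in\mathbb N$ and put $h=1/N$. For $t=1,1-h,\dots,h$, a solver chooses real numbers $(\hat\kappa_{t,h},\hat\omega_{t,h},\hat\sigma_{t,h})$ and sets

$$\hat X_{t-h}=f_t(\hat X_t)+\hat\sigma_{t,h}\xi_t,\qquad f_t(x)=x+\beta_th\Big(\big(\tfrac12+\hat\omega_{t,h}\big)x+(1+\hat\kappa_{t,h})s_{\theta^*}(x,t)\Big). \tag{3}$$

The $\xi_t$ are standard Gaussian vectors, independent of each other and of $\hat X_1$.

The expected log-likelihood of the forward path $(X_{kh})_{k=0}^N$ under this chain is $\sum_t L_t$ plus a prior term that does not involve the coefficients, where

$$L_t=-\frac n2\log\big(2\pi\hat\sigma_{t,h}^2\big)-\frac{\mathbb E\|X_{t-h}-f_t(X_t)\|^2}{2\hat\sigma_{t,h}^2}. \tag{4}$$

At $\hat\sigma_{t,h}=0$ we read (4) as a limit: it is $+\infty$ if the numerator vanishes and $-\infty$ otherwise. This convention is needed at the last step when the data are constant.

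The solver is *exact* if $\operatorname{Law}(\hat X_{kh})=\operatorname{Law}(X_{kh})$ for $k=0,\dots,N$.

### 2.3 Related proofs

Popov et al. (2022) write the backward transition as a mixture of bridges and integrate the solver's log-density against this mixture. For exactness, they compute the Gaussian laws of $X_0$ and of $X_{t-h}$ given $X_t$, and then match means and variances by direct algebra.

The closest result is Theorem 1 of Bao et al. (2022), who recognized the optimization as moment matching. We adopt that viewpoint. They obtain the backward variance by decomposing it over $X_0$ through the bridge, and then express it by the score. Their theorem also covers non-Markov forward processes, which we do not consider, and it contains no exactness statement.

Zhang et al. (2023) express the posterior covariance by the Hessian of the log-density and recover the variance of Bao et al. from it. They also note that this covariance is constant for Gaussian data. Ou et al. (2025) state the score and Hessian formulas both for an intermediate starting time and for time zero. Nakkiran et al. (2024) point out that the score gives the exact backward mean at any step size.

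Our only lemma is classical. Its first half is Tweedie's formula (Robbins, 1956; Miyasawa, 1961; Efron, 2011), and its second half is Brown's identity (Brown, 1971). Its derivation from the conditional mean of the noise is also known (Liu & Viswanath, 2006; Rioul, 2007), and we include it in full. What we contribute is the reduction of the whole theorem to two applications of this lemma. One scalar subtraction replaces the bridge and the decomposition over $X_0$, or alternatively the Hessian formula. The same subtraction removes the explicit comparison of Gaussian moments from the proof of exactness.

## 3 Maximum likelihood SDE solver

We keep the notation of Popov et al. (2022):

$$\mu_{r,t}=\gamma_{r,t}\frac{1-\gamma_{0,r}^2}{1-\gamma_{0,t}^2},\qquad \nu_{r,t}=\gamma_{0,r}\frac{1-\gamma_{r,t}^2}{1-\gamma_{0,t}^2},\qquad \sigma_{r,t}^2=\frac{(1-\gamma_{0,r}^2)(1-\gamma_{r,t}^2)}{1-\gamma_{0,t}^2}, \tag{5}$$

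$$\begin{gathered}
\kappa^*_{t,h}=\frac{\nu_{t-h,t}(1-\gamma_{0,t}^2)}{\gamma_{0,t}\beta_th}-1,\qquad 
\omega^*_{t,h}=\frac{\mu_{t-h,t}-1}{\beta_th}+\frac{1+\kappa^*_{t,h}}{1-\gamma_{0,t}^2}-\frac12,\\
(\sigma^*_{t,h})^2=\sigma_{t-h,t}^2+\frac{\nu_{t-h,t}^2}{n}\,\mathbb E\big[\operatorname{Tr}\operatorname{Var}(X_0|X_t)\big].
\end{gathered} \tag{6}$$

These expressions presuppose $\beta_t>0$ and $\gamma_{0,t}<1$ for $t=h,\dots,1$, and we assume this throughout.

**Theorem 1** (Popov et al., 2022). *Let the score be optimally trained. For every $N$, the solver (3) with coefficients $(\kappa^*_{t,h},\omega^*_{t,h},\sigma^*_{t,h})$ has the following properties.*

*(i) No solver of the form (3) gives the forward path a larger expected log-likelihood.*

*(ii) It is exact whenever $\hat X_1\sim\operatorname{Law}(X_1)$ and $X_0$ is either constant or Gaussian with covariance $\delta^2\mathrm I$, $\delta>0$.*

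The proof, given in Appendix B, shows that the coefficients (6) describe the step

$$x\ \longmapsto\ \mathcal N\Big(m(x),\ \tfrac1n\,\mathbb E\|X_{t-h}-m(X_t)\|^2\,\mathrm I\Big),\qquad m(x)=\mathbb E[X_{t-h}|X_t=x]. \tag{7}$$

Part (i) then holds because the conditional mean minimizes squared error. Part (ii) holds because, for such data, the true backward transition is an isotropic Gaussian with constant variance, so it must coincide with (7).

The argument gives a little more than is stated. In (i), each term $L_t$ is maximized separately, even among all measurable functions $f_t$. In (ii), the laws of the entire discrete paths agree. Appendix C treats the other DPM types considered by Popov et al. (2022).

## 4 Conclusion

Optimality and exactness of the maximum likelihood solver both follow from Bayes' formula, one differentiation of a Gaussian density and the Pythagorean identity. Although the optimal variance is written in terms of the Gaussian bridge, its derivation never requires the joint law of $X_0$, $X_{t-h}$ and $X_t$. It is enough to compare two estimation problems that share an observation.

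## Appendix A. Forward SDE solution

Equation (1) gives $d(X_t/\gamma_{0,t})=(\sqrt{\beta_t}/\gamma_{0,t})\,dW_t$, and hence

$$X_t-\gamma_{r,t}X_r=\int_r^t\gamma_{u,t}\sqrt{\beta_u}\,dW_u.$$

This Wiener integral is centered Gaussian and independent of the past up to time $r$. Its covariance is $\int_r^t\gamma_{u,t}^2\beta_u\,du\cdot\mathrm I=(1-\gamma_{r,t}^2)\mathrm I$, which proves (2).

## Appendix B. Proof of Theorem 1

If $V$ has a finite conditional second moment given $Y$, then expanding the square conditionally on $Y$ gives the Pythagorean identity

$$\mathbb E\|V-f(Y)\|^2=\mathbb E\|V-\mathbb E[V|Y]\|^2+\mathbb E\|\mathbb E[V|Y]-f(Y)\|^2 \tag{8}$$

for every measurable $f$.

**Lemma 1** (Tweedie, Brown). *Let $Y=aU+G$ in $\mathbb R^n$, where $a,v>0$ and $G\sim\mathcal N(0,v\mathrm I)$ is independent of $U$. Let $p$ be the density of $Y$ and $J=\mathbb E\|\nabla\log p(Y)\|^2$. Then $J<\infty$ and*

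$$\mathbb E[U|Y=y]=\frac{y+v\nabla\log p(y)}{a},\qquad \mathbb E\|U-\mathbb E[U|Y]\|^2=\frac{nv-v^2J}{a^2}.$$

*Proof of Lemma 1.* Let $\varphi$ be the density of $G$. By convolution and Bayes' formula,

$$p(y)=\mathbb E\,\varphi(y-aU),\qquad \mathbb P(U\in du\,|\,Y=y)=\frac{\varphi(y-au)}{p(y)}\,\mathbb P(U\in du). \tag{9}$$

Conditional moments refer to this law. The Gaussian factor makes them finite for any $U$.

The gradient $\nabla\varphi(z)=-z\varphi(z)/v$ is bounded, so we may differentiate $p$ under the expectation. This gives

$$-v\nabla\log p(y)=\mathbb E[\,y-aU\,|\,Y=y]=\mathbb E[G|Y=y],$$

which is the first formula. Next, $a(U-\mathbb E[U|Y])=-(G-\mathbb E[G|Y])$. Thus (8) with $V=G$ and $f=0$ reads

$$nv=a^2\,\mathbb E\|U-\mathbb E[U|Y]\|^2+v^2J. \qquad\square$$

*Proof of Theorem 1.* Fix $t\in\{h,\dots,1\}$, drop the subscripts of the coefficients, and put

$$a=\gamma_{t-h,t},\qquad v=1-a^2,\qquad b=\gamma_{0,t},\qquad w=1-b^2.$$

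Since $\gamma_{0,t-h}=b/a$, the definitions (5) become

$$\mu=\frac{w-v}{aw},\qquad \nu=\frac{bv}{aw},\qquad \sigma^2=\frac{v(w-v)}{a^2w}.$$

We may assume $v>0$. Otherwise $X_{t-h}=X_t$ and the starred step is the identity, so it is the true backward transition and has $L_t=+\infty$.

**The starred step is (7).** By (6), the coefficients of the score and of $x$ in $f_t$ are

$$\beta_th(1+\kappa^*)=\frac{\nu w}{b}=\frac va,\qquad 1+\beta_th\big(\tfrac12+\omega^*\big)=\mu+\frac{v}{aw}=\frac1a.$$

So $f_t=m$, by Lemma 1 with $U=X_{t-h}$ and $Y=X_t$.

Now let $D_r=\mathbb E\|X_r-\mathbb E[X_r|X_t]\|^2=\mathbb E[\operatorname{Tr}\operatorname{Var}(X_r|X_t)]$. By (2), Lemma 1 applies to $U=X_{t-h}$ with parameters $(a,v)$, and to $U=X_0$ with parameters $(b,w)$. In both cases $Y=X_t$, so $J$ is the same and cancels:

$$D_{t-h}-\nu^2D_0=\frac{nv-v^2J}{a^2}-\frac{v^2(nw-w^2J)}{a^2w^2}=\frac{nv(w-v)}{a^2w}=n\sigma^2.$$

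Comparison with (6) gives

$$D_{t-h}=n(\sigma^*)^2. \tag{10}$$

**Part (i).** By (8) and (10), every $f_t$ satisfies $\mathbb E\|X_{t-h}-f_t(X_t)\|^2\ge n(\sigma^*)^2$, with equality for $f_t=m$. Therefore

$$L_t\le-\frac n2\left(\log(2\pi\hat\sigma^2)+\frac{(\sigma^*)^2}{\hat\sigma^2}\right),$$

with equality at $(\kappa^*,\omega^*)$. If $\sigma^*>0$, the right side is largest at $\hat\sigma=\sigma^*$, because $z\mapsto\log z+c/z$ has derivative $(z-c)/z^2$. If $\sigma^*=0$, the starred coefficients give $L_t=+\infty$. Hence they maximize every $L_t$, which proves (i).

**Part (ii).** By (2), $X_{t-h}$ is either constant or Gaussian with covariance $\tau^2\mathrm I$ for some $\tau>0$. In the first case its law given $X_t=x$ is a point mass. In the second case, by (9), this law has a density proportional to

$$\exp\Big(-\tfrac12\big(\tau^{-2}+a^2/v\big)\|u\|^2+\text{a term linear in }u\Big).$$

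In both cases, then, $\operatorname{Law}(X_{t-h}|X_t=x)=\mathcal N(m(x),\rho^2\mathrm I)$ for some $\rho\ge0$ that does not depend on $x$. It follows that $D_{t-h}=n\rho^2$, so $\rho=\sigma^*$ by (10).

The starred step is thus the true backward transition. By (2), the forward path is a Markov chain, and hence so is its reversal. The reversed chain and the solver have the same initial law and the same transitions, so their path laws agree. $\square$

## Appendix C. Other diffusion types

Apart from rewriting the VP coefficients, Appendix B uses only the Markov property and the two conditional laws

$$\operatorname{Law}(X_t|X_{t-h})=\mathcal N(aX_{t-h},v\mathrm I),\qquad \operatorname{Law}(X_t|X_0)=\mathcal N(bX_0,w\mathrm I).$$

Whenever these hold at every grid point with $a,b,v,w>0$, both conclusions of Theorem 1 hold for the step

$$\hat X_{t-h}=\frac{\hat X_t+v\,s_{\theta^*}(\hat X_t,t)}{a}+\sigma^*\xi_t,\qquad (\sigma^*)^2=\frac{v(w-v)}{a^2w}+\Big(\frac{bv}{aw}\Big)^2\frac{D_0}{n}.$$

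This recovers the remaining solvers of Popov et al. (2022):

- **Mean Reverting VP**, with prior mean $\bar X$: apply the VP case to $X_t-\bar X$.
- **Sub-VP**: take $a=\gamma_{t-h,t}$, $b=\gamma_{0,t}$, $w=(1-b^2)^2$ and $v=w-a^2(1-\gamma_{0,t-h}^2)^2$.
- **Variance Exploding**, with noise schedule $\sigma_t$: take $a=b=1$, $v=\sigma_t^2-\sigma_{t-h}^2$ and $w=\sigma_t^2-\sigma_0^2$.
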